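# Positive Definiteness and Memorization Capacity of Axis-Aligned Tree Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

The Neural Tangent Kernel (NTK) of axis-aligned soft trees can be singular on distinct inputs, and even infinitely many trees then fail to fit some labels. We ask how many samples the kernel can take before this happens. We consider $F$ arbitrarily dependent features with a bounded joint density, each rounded to $q$ bins, and trees whose paths use at most $D$ features. For every mixture of tree architectures, we compute the limiting rank of the kernel matrix as $q\to\infty$. It equals the number of samples that fit into a *cuckoo hash table* whose hash functions are the tree paths. Buckets have size $1$ if splits stay axis-aligned, and size $F-D+1$ if they are axis-aligned only at initialization. Under a covering condition on the paths, positive definiteness is lost at a sharp sample size $c^*q^D$, with $c^*$ given by a variational formula. We identify the distributions that maximize this capacity. We also show that releasing the axis-aligned constraint multiplies it by at least $F-D+1$, and that this factor has no upper bound over distributions.

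## 1. Introduction

Tree ensembles are standard models for tabular data. Features in such data often take finitely many values, either by nature or because they are binned before training. An axis-aligned path reads only a few features, so it cannot separate samples that agree on them.

Kanoh & Sugiyama (2024) derived the NTK (Jacot et al., 2018) of axis-aligned soft tree ensembles in two settings. In AAA, splits are always axis-aligned. In AAI, they are axis-aligned only at initialization. Their description of training relies on a positive definite kernel matrix. For oblique trees, this holds on distinct unit-norm inputs (Kanoh & Sugiyama, 2022). For axis-aligned trees they checked it numerically, and found rank deficiency on three of fifteen datasets when paths use two features. In this paper, we determine the sample size at which the deficiency appears.

The closest earlier results come from random graph theory. Bordenave et al. (2011) computed ranks of sparse random graphs from their local limits. With this method, Linial & Peled (2016) located the homology threshold of random simplicial complexes, and noted that it coincides with a cuckoo hashing threshold. Peled (2026) treated generic rigidity of random graphs, where each vertex carries several unknowns. In our terms, these thresholds are analogues of AAA with $D=F-1$ and of AAI with $F=2$, both for uniform inputs.

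Our upper bound on the nullity adapts their method. Going beyond those cases requires two further arguments. One is a matching lower bound for an arbitrary input density, where the usual scalar fixed-point equation becomes a system of integral equations. The other excludes small dependencies for general families of overlapping paths.

The contributions are the following.

- **The rank of the NTK for arbitrary architectures and dependent features.** We describe the null space on every dataset (Proposition 3.1). On binned data, we compute its limiting dimension and identify it with the overflow of a hash table (Theorem 3.1).

- **A sharp threshold for positive definiteness.** Below $c^*q^D$ samples, the kernel matrix on distinct inputs has no zero eigenvalue. Above it, a positive fraction of its eigenvalues vanish (Theorem 3.2).

- **Effects of the distribution and of the constraint.** The capacity is largest exactly when the features on each longest path are jointly uniform (Proposition 4.1). AAI has at least $F-D+1$ times the capacity of AAA (Proposition 4.2). At the capacity, exact prediction of test labels begins discontinuously (Proposition 4.3).

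## 2. Preliminaries

### 2.1. Axis-Aligned Soft Tree Ensembles

A splitting node sends an input $x\in\mathbb R^F$ to its left child with weight $\sigma(w^\top x+\beta b)$ and to its right child with the remaining weight. Here $\sigma(t)=\frac12+\frac12\operatorname{erf}(\alpha t)$ and $\alpha,\beta>0$. A tree outputs the resulting weighted average of its leaf values. An ensemble sums $M$ trees and divides by $\sqrt M$.

An *architecture* is a tree shape with one feature assigned to each node. The assigned coordinate of $w$, the bias $b$ and the leaf values start as independent standard Gaussians. The other coordinates of $w$ start at zero. They are frozen in AAA and trained in AAI.

We allow any finite mixture of architectures. A root-to-leaf path $a$ is a list of features $(s_1,s_2,\dots)$, possibly with repeats, and $S(a)$ is the set of features in the list.

### 2.2. Neural Tangent Kernels

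The NTK is the inner product of the parameter gradients of the model at two inputs. For independent standard Gaussians $w,b$, put
$$\mathcal T_s=\mathbb E[\sigma(wx_s+\beta b)\sigma(wx'_s+\beta b)],\qquad \dot{\mathcal T}_s=\mathbb E[\dot\sigma(wx_s+\beta b)\dot\sigma(wx'_s+\beta b)].$$

**Theorem 2.1** (Kanoh & Sugiyama (2024), Theorem 3.1 and Proposition 3.1). *As $M\to\infty$, the NTK at initialization converges in probability to*
$$\Theta(x,x')=\sum_a\omega_a\Big(\prod_n\mathcal T_{s_n}+\sum_n\Sigma_{s_n}\dot{\mathcal T}_{s_n}\prod_{n'\ne n}\mathcal T_{s_{n'}}\Big).\tag{1}$$
*Here $a$ ranges over all paths, and $\omega_a>0$ is the proportion of the architecture containing $a$. For AAA, $\Sigma_s=x_sx'_s+\beta^2$. For AAI, $\Sigma_s=x^\top x'+\beta^2$.*

Let $H=(\Theta(x_i,x_j))_{i,j\le N}$. Kernel gradient flow from zero output, with labels $y$ and learning rate $\eta$, has training residual $e^{-\eta H\tau}y$ at time $\tau$. It therefore fits every label vector if and only if $H$ is positive definite.

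### 2.3. Cuckoo Hashing

In cuckoo hashing, each key must be stored in one of $r$ candidate buckets, and each bucket holds at most $\kappa$ keys. Let $Q_j(t)=\mathbb P(\mathrm{Poisson}(t)\ge j)$, and for $r\ge3$ let
$$c_{r,\kappa}=\min_{t>0}\frac{r\kappa\,Q_{\kappa+1}(t)}{Q_\kappa(t)^r}.\tag{2}$$
With independent uniform candidates, storage is possible up to $c_{r,\kappa}/r$ keys per bucket on average (Fountoulakis et al., 2011; Lelarge, 2012). We use this fact only to interpret our constants.

## 3. The Theory of the Rank of the NTK Induced by Axis-Aligned Trees

We first describe the null space on a fixed dataset (Section 3.1). We then introduce binned data (Section 3.2) and obtain the rank and the threshold (Sections 3.3 and 3.4). Proofs are in Appendices A–C.

### 3.1. The Null Space of the NTK

An *$S$-cell* is a set of the form $\{x:x_S=\xi\}$. Put $v_S(x)=1$ for AAA and $v_S(x)=(1,x_{S^c})$ for AAI.

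**Proposition 3.1.** *On any dataset, $Hz=0$ if and only if*
$$\sum_{i:\,x_i\in C}z_i\,v_{S(a)}(x_i)=0\quad\text{for every path $a$ and every $S(a)$-cell $C$}.\tag{3}$$
*The initial NTK of a finite ensemble almost surely has the same null space if there are at least $N$ trees of each architecture.*

The null space thus depends on neither $\alpha$, $\beta$ nor the positive weights $\omega_a$. In particular, our results cover positive weights learned from the data by multiple kernel learning. By (3), the labels that can be fitted are the values of the functions in
$$V=\Big\{x\mapsto\sum_a\langle g_a(x_{S(a)}),v_{S(a)}(x)\rangle:\ g_a\text{ arbitrary}\Big\}.$$

### 3.2. Setup on Binned Data

Let $D=\max_a|S(a)|$, and assume $1\le D<F$. Let $\mathcal S$ be the family of distinct sets $S(a)$ of size $D$. Put
$$r=|\mathcal S|,\qquad \kappa=1\ \text{ for AAA},\qquad\kappa=F-D+1\ \text{ for AAI}.$$

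Draw $X_1,X_2,\dots$ independently from a bounded density $p$ on $[0,1]^F$, with marginals $p_S$. The inputs are $x_i=\lceil qX_i\rceil/q$, rounded coordinatewise. We take $N=\lfloor cq^D\rfloor$ and let $q\to\infty$ with everything else fixed. "With high probability" means with probability tending to one.

Each sample lies in one $S$-cell for each $S\in\mathcal S$. We regard these $r$ cells as its candidate buckets, each of size $\kappa$. The *overflow* $\Delta$ is the least number of samples that must be discarded so that the rest can be stored.

Successful storage does not imply positive definiteness. For AAA stumps on two features, the four corners of an axis-aligned rectangle can be stored, yet alternating signs on them satisfy (3).

### 3.3. The Rank of the NTK Induced by Ensembles of Various Trees

For measurable functions $\lambda_S:[0,1]^S\to[0,\infty)$, $S\in\mathcal S$, define
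$$\Phi_c(\lambda)=c\int p(x)\prod_{S\in\mathcal S}Q_\kappa(\lambda_S(x_S))\,dx-\kappa\sum_{S\in\mathcal S}\int Q_{\kappa+1}(\lambda_S(\xi))\,d\xi,\qquad\Psi(c)=\sup_\lambda\Phi_c(\lambda).\tag{4}$$

**Theorem 3.1.** *For every mixture of architectures, every bounded density and every $c>0$, both $\dim\ker H/q^D$ and $\Delta/q^D$ converge to $\Psi(c)$, in probability and in mean.*

The function $\Psi$ is convex and nonnegative. It vanishes exactly for $c\le c^*$, where
$$c^*=\inf_\lambda\frac{\kappa\sum_S\int Q_{\kappa+1}(\lambda_S)}{\int p\prod_SQ_\kappa(\lambda_S)}\tag{5}$$
and the infimum is over $\lambda$ with positive denominator. We call $c^*$ the *capacity*.

### 3.4. The Threshold for Positive Definiteness

Below $c^*$, Theorem 3.1 still allows $o(N)$ zero eigenvalues. To exclude them we need a condition that rules out small configurations such as the rectangle above.

Call $\mathcal S$ *well spread* if both of the following hold:

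1. No feature belongs to every member of $\mathcal S$.
2. For some integer $d\ge1$ with $2^d(F-D)>F$, every set of at most $d$ features is contained in a member of $\mathcal S$.

This covers two natural cases.

- The *complete family* of all $D$-subsets is well spread whenever $F\ge3$, with $d=D$. This is the family of the "Benchmark" kernel of Kanoh & Sugiyama (2024).
- If $F>2D$, any family is well spread provided each feature belongs to some but not all of its members, with $d=1$.

Well-spread families have $r\ge3$. Indeed, a single set violates condition 1, and two disjoint sets violate condition 2.

**Theorem 3.2.** *Let $\mathcal S$ be well spread, and remove duplicate inputs. With high probability:*

1. *If $c<c^*$, the kernel matrix is positive definite and all inputs can be stored.*
2. *If $c>c^*$, the nullity and the overflow are both $(\Psi(c)+o(1))q^D$, with $\Psi(c)>0$.*

For AAA with the complete family, $V$ coincides on the grid with the span of all *hard* axis-aligned trees of depth $D$. Each hard leaf depends on at most $D$ features, and products of $D$ threshold indicators span all functions of those features. Hence $c^*q^D$ is also the largest sample size at which sums of depth-$D$ hard trees can fit arbitrary real labels, however many trees are used.

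## 4. Insights Derived from the Capacity Formula

Proofs for this section are in Appendix D.

### 4.1. Effect of the Input Distribution

**Proposition 4.1.** *Let $r\ge3$. Then*
$$\frac{c_{r,\kappa}}{\max_{S\in\mathcal S}\|p_S\|_\infty}\le c^*\le c_{r,\kappa}.$$
*Moreover, $c^*=c_{r,\kappa}$ if and only if $p_S$ is uniform for every $S\in\mathcal S$. In that case,*
$$\Psi(c)=\max_{t\ge0}\{cQ_\kappa(t)^r-r\kappa Q_{\kappa+1}(t)\}.$$

For independent features, binning at population quantiles therefore maximizes the capacity. For stumps, it attains the same maximum under *every* dependence structure with bounded copula density. Table 1 lists some values.

*Table 1. Maximal capacity of the complete family, evaluated from (2).*

| $(F,D)$ | $r$ | AAA | AAI |
|---|---|---|---|
| $(3,1)$ | 3 | 2.754 | 8.976 |
| $(3,2)$ | 3 | 2.754 | 5.929 |
| $(4,3)$ | 4 | 3.907 | 7.986 |

### 4.2. Effect of Releasing the Axis-Aligned Constraint

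**Proposition 4.2.** *For every mixture of architectures and every bounded density,*
$$c^*_{\mathrm{AAI}}\ge(F-D+1)\,c^*_{\mathrm{AAA}}.$$
*For the complete family and $p$ uniform on $[0,1]^D\times[0,\varepsilon]^{F-D}$, as $\varepsilon\to0$,*
$$c^*_{\mathrm{AAA}}\asymp\varepsilon^{1/2},\qquad c^*_{\mathrm{AAI}}\asymp\varepsilon^{1/(F-D+2)}.$$

This example describes features with unequal numbers of levels. The space $V$ has dimension at least $q^D$ on the support of the data, while the capacity tends to zero. Counting dimensions can thus overestimate the capacity by any factor, and the advantage of AAI over AAA is unbounded.

### 4.3. Training Loss and Exact Prediction

Call a test input *determined* if every function in $V$ that vanishes on the training inputs also vanishes there. The trained predictor belongs to $V$. For noiseless labels from $V$, its prediction at a determined input is therefore exact, whatever $\alpha$ and $\beta$ are.

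**Proposition 4.3.**

1. *Let the labels be a function in $V$ plus independent centered noise of unit variance. The expected final mean squared training error of kernel gradient flow converges to $\Psi(c)/c$.*
2. *Wherever $\Psi$ is differentiable, the probability that a fresh input is determined converges to $\Psi'(c)$. If $\mathcal S$ is well spread, $\Psi'$ jumps from zero to a positive value at $c^*$.*

The jump is the counterpart of the "giant shadow" of Linial & Peled (2016).

## 5. Conclusion

We have determined the rank of the axis-aligned tree NTK on binned data, and the sample size at which it loses positive definiteness. Both are governed by a hashing problem in which the tree paths supply the buckets and the training constraint sets their size. This gives a sharp range of validity for the positive definiteness assumption, and a quantitative separation between AAA and AAI.

## A. Proof of Proposition 3.1

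We first show that $\mathcal T$ and $\dot{\mathcal T}$ are strictly positive definite on $\mathbb R$. Suppose that $\sum_kz_k\sigma(w\xi_k+\beta b)=0$ almost surely, with the $\xi_k$ distinct. By continuity this holds for all $(w,b)$, and differentiating in $b$ gives the same relation for $\dot\sigma$. A relation for $\dot\sigma$ at $w=1$ is a relation among distinct translates of a Gaussian. Taking Fourier transforms gives $z=0$.

Let $K$ be one of the products of $\mathcal T$ and $\dot{\mathcal T}$ along a path $a$ in (1), and put $S=S(a)$. On a finite product grid in $\mathbb R^S$, its matrix is a Kronecker product of Schur products of positive definite matrices. Thus $K$ is strictly positive definite on $\mathbb R^S$. On the data, it follows that $z^\top Kz=0$ exactly when $z$ sums to zero on each $S$-cell.

Every term of (1) is positive semidefinite, so $Hz=0$ exactly when all their quadratic forms vanish at $z$. Write $z^{(j)}=(z_ix_{i,j})_i$. A term $\Sigma_sK$ has quadratic form
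$$\beta^2z^\top Kz+\sum_j(z^{(j)})^\top Kz^{(j)},$$
where $j=s$ for AAA and $j$ ranges over all features for AAI. For $j\in S$ the feature is constant on each cell, so it adds no condition. This proves (3).

For finite ensembles, it suffices to treat one architecture. Its NTK matrix is proportional to $\sum_mJ_mJ_m^\top$, where the Jacobians $J_m$ of the trees are i.i.d. By Theorem 2.1 and the law of large numbers, $\mathbb EJ_mJ_m^\top=H$. Hence $\ker H\subseteq\ker J_m^\top$ almost surely.

If $z\notin\ker H$, then $\|J_m^\top z\|^2$ is an analytic function of the Gaussian parameters with positive mean, so it is almost surely nonzero. Each new tree therefore lowers the dimension of the common null space until that space equals $\ker H$. At most $N$ trees are needed. ∎

## B. Proof of Theorem 3.1

From now on, "cell" means an $S$-cell with $S\in\mathcal S$. Let $A$ have one row per sample and $\kappa$ columns per cell. Row $i$ contains $v_S(x_i)$ in the columns of its $S$-cell for each $S$, and zeros elsewhere. Put $\nu=\dim\ker A^\top$.

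Paths with fewer than $D$ distinct features contribute $O(q^{D-1})$ equations to (3). Hence
$$\nu-O(q^{D-1})\le\dim\ker H\le\nu.\tag{B.1}$$

For a set $Y$ of samples, let $\partial Y$ be the set of their cells. The deficiency form of Hall's theorem gives
$$\Delta=\max_Y\,(|Y|-\kappa|\partial Y|)\le\nu,\tag{B.2}$$
where the inequality holds because the rows in $Y$ are supported on $\kappa|\partial Y|$ columns.

Replacing one sample changes $\nu$ and $\Delta$ by at most one. Both therefore have variance $O(N)$, by the Efron–Stein inequality. It remains to prove
$$\limsup\mathbb E\nu/q^D\le\Psi(c)\le\liminf\mathbb E\Delta/q^D.\tag{B.3}$$

### B.1. The Local Limit

A *cell tree of type $(S,\xi)$* is defined recursively. Its root is a cell. The children of the root are samples, whose marks form a Poisson process on $\{x:x_S=\xi\}$ with intensity $c\,p(x)\,dx_{S^c}$. Below a child with mark $x$ hang independent cell trees of types $(S',x_{S'})$, one for each $S'\in\mathcal S\setminus\{S\}$. A child together with its descendants is a *branch*. The branches at the root form a Poisson process $\Pi$.

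The tree $\mathbb T$ has a root sample with mark $X\sim p$. Below it hang conditionally independent cell trees $C_S$ of types $(S,X_S)$, $S\in\mathcal S$. Let $\Pi_S$ be the branches of $C_S$, and let $o_S$ be the branch obtained by deleting $C_S$ from $\mathbb T$. All marks and types have absolutely continuous laws, so they almost surely avoid any fixed null set.

The Mecke equation (Last & Penrose, 2017, Theorem 4.1) states that $\mathbb E\sum_{b\in\Pi}\psi(b,\Pi\setminus b)=\int\mathbb E\psi(b,\Pi)\,\mu(db)$ for $\psi\ge0$ and a Poisson process of intensity $\mu$. Integrating it over $\xi$ gives
$$c\,\mathbb E\,\psi(o_S,\Pi_S)=\int\mathbb E_{(S,\xi)}\sum_{b\in\Pi}\psi(b,\Pi\setminus b)\,d\xi.\tag{B.4}$$

**Lemma B.1.** *Fix a radius, and consider the ball around sample 1 in the sample–cell incidence graph. There is a coupling under which, with high probability, it equals the ball around the root of $\mathbb T$ with marks rounded to the grid.*

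*Proof.* Let $p_q$ be $p$ averaged over grid boxes. By Lebesgue differentiation and bounded convergence, $p_q(\xi,\cdot)\to p(\xi,\cdot)$ in $L^1$ for almost every $\xi$.

Set $X_1=X$ and explore breadth first. The ball in $\mathbb T$ is almost surely finite, so it suffices to couple a bounded number of steps.

Suppose the next cell $C$ corresponds to type $(S,\xi)$. The $N-O(1)$ undiscovered samples are i.i.d., conditioned to avoid the cells already revealed. Those cells have total probability $O(q^{-D})$, and their intersections with $C$ have probability $O(q^{-D-1})$. By Poisson approximation, the new inputs in $C$ are within total variation $o(1)$ of a rounded Poisson process of intensity $c\,p_q(\xi,\cdot)$. By the $L^1$ convergence, we may replace $p_q$ by $p$.

In $\mathbb T$, each coordinate outside $S$ of a new mark almost surely differs from that coordinate of every earlier mark. With high probability, this remains true after rounding. Every $S'\ne S$ contains such a coordinate, because $|S'|=|S|$. The other cells of each new sample are therefore new, and no cycle is closed. ∎

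### B.2. The Upper Bound

Let $P$ be the orthogonal projection onto $\ker A^\top$. Then $\mathbb E\nu=N\,\mathbb EP_{11}$, and
$$1/P_{11}=\min\{\|z\|^2:A^\top z=0,\ z_1=1\},\qquad\min\emptyset=\infty.$$
Define $1/h^{(k)}$ by the same minimum, keeping only the equations of cells within distance $2k-1$ of the root sample. Then $P_{11}\le h^{(k)}\le1$.

If $B$ is the retained part of $A$, then $h^{(k)}=\inf_{t>0}[t(tI+BB^\top)^{-1}]_{11}$. On a fixed graph this is upper semicontinuous in the marks. Lemma B.1 and the reverse Fatou lemma give $\limsup\mathbb E\nu/N\le\mathbb Eh^{(k)}(\mathbb T)$. On $\mathbb T$, the values $h^{(k)}$ decrease to a limit $h$, so
$$\limsup\mathbb E\nu/q^D\le c\,\mathbb Eh.\tag{B.5}$$

Define $h_b^{(k)}\downarrow h_b$ in the same way inside a branch $b$, and call $b$ *live* if $h_b>0$. For a branch of an $S$-cell, let $v_b$ be $v_S$ evaluated at the mark of its top sample. Put
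$$R_S=\min\Big\{\sum_{b\in\Pi_S}\frac{z_b^2}{h_b}:\ \sum_{b\in\Pi_S}z_bv_b=-v_S(X)\Big\},$$
with the conventions $0/0=0$ and $z^2/0=\infty$ for $z\ne0$. Then
$$\frac1h=1+\sum_SR_S,\qquad\frac1{h_{o_S}}=1+\sum_{S'\ne S}R_{S'}.\tag{B.6}$$
At finite depth, (B.6) follows by minimizing separately inside each branch. It passes to the limit because the objectives $\sum_bz_b^2/h_b^{(k)}$ increase with $k$, are lower semicontinuous, and are at least $\|z\|^2$.

Almost surely, any $\kappa$ or fewer of the vectors $v_S(X)$ and $v_b$, $b\in\Pi_S$, are linearly independent. This is trivial for AAA. For AAI, it holds because their coordinates outside $S$ are independent and have densities, given $X_S$. Therefore $R_S<\infty$ exactly when $\Pi_S$ has at least $\kappa$ live branches. In that case
$$R_S=v^\top G^{-1}v,\qquad v=v_S(X),\qquad G=\sum_{b\in\Pi_S}h_bv_bv_b^\top.$$

The number of live branches in a cell tree of type $(S,\xi)$ is Poisson. Denote its mean by $\lambda_S(\xi)$. The event $E$ that all $R_S$ are finite then has probability $\int p\prod_SQ_\kappa(\lambda_S)$.

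Outside $E$ we have $h=0$. On $E$, (B.6) and the Sherman–Morrison formula give $h=1-\sum_SL_S$, where
$$L_S=\frac{R_S}{R_S+1/h_{o_S}}=h_{o_S}\,v^\top(G+h_{o_S}vv^\top)^{-1}v.$$

For each $S$, the event $E$ says that $o_S$ is live and that $\Pi_S$ has at least $\kappa$ live branches. Apply (B.4) to $\psi(o_S,\Pi_S)=\mathbb 1_EL_S$. The sum on its right side is zero unless $\Pi$ has at least $\kappa+1$ live branches. In that case it equals
$$\sum_{b\in\Pi}h_bv_b^\top\Big(\sum_{b'\in\Pi}h_{b'}v_{b'}v_{b'}^\top\Big)^{-1}v_b=\operatorname{tr}I_\kappa=\kappa.$$
Thus $c\,\mathbb E[\mathbb 1_EL_S]=\kappa\int Q_{\kappa+1}(\lambda_S)$, and $c\,\mathbb Eh=\Phi_c(\lambda)\le\Psi(c)$. With (B.5), this is the first inequality of (B.3).

### B.3. The Lower Bound

**Lemma B.2.** *The supremum in (4) is attained. Every maximizer satisfies, for each $S$ and almost every $\xi$,*
$$\lambda_S(\xi)=c\int_{x_S=\xi}p(x)\prod_{S'\ne S}Q_\kappa(\lambda_{S'}(x_{S'}))\,dx_{S^c}.\tag{B.7}$$

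*Proof.* We have $\kappa Q'_{\kappa+1}(t)=tQ'_\kappa(t)$. Hence, for $\Lambda\ge0$,
$$t\mapsto\Lambda Q_\kappa(t)-\kappa Q_{\kappa+1}(t)\quad\text{has its unique maximum at }t=\Lambda.\tag{B.8}$$
Replacing one $\lambda_S$ by the right side of (B.7) therefore increases $\Phi_c$, strictly unless (B.7) holds. This proves the second claim. It also lets us restrict the supremum to $\lambda\le c\|p\|_\infty$.

For nonnegative numbers $a_S,b_S$,
$$\prod_S(a_S\vee b_S)+\prod_S(a_S\wedge b_S)\ge\prod_Sa_S+\prod_Sb_S.$$
Indeed, the two terms on each side have the same product, and the first term is the largest of the four. It follows that
$$\Phi_c(\lambda\vee\mu)\ge\Phi_c(\lambda)+\Phi_c(\mu)-\Phi_c(\lambda\wedge\mu)\ge\Phi_c(\lambda)+\Phi_c(\mu)-\Psi(c).$$

Choose $\lambda^n$ with $\Phi_c(\lambda^n)\ge\Psi(c)-2^{-n}$. Then $\Phi_c(\lambda^n\vee\dots\vee\lambda^{n'})\ge\Psi(c)-2^{1-n}$ for all $n'>n$. Let $n'\to\infty$ and then $n\to\infty$. By dominated convergence, $\limsup_n\lambda^n$ is a maximizer. ∎

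Fix a maximizer $\lambda$. We turn it into a certificate of overflow.

Let $u_C\in[0,1]$ be any weights on the cells. Apply (B.2) to $Y=\{i:\min_{C\ni i}u_C>\theta\}$ and integrate over $\theta\in[0,1]$. This gives
$$\Delta\ge\sum_i\min_{C\ni i}u_C-\kappa\sum_Cu_C.\tag{B.9}$$

To choose the weights, let $\mathcal B_j(\phi_1,\phi_2,\dots)$ be the probability that independent coins with biases $\phi_1,\phi_2,\dots$ show at least $j$ heads. For an $S$-cell $C$, let $g^{(0)}_{C\to i}$ be the average of $Q_\kappa(\lambda_S)$ over the corresponding box in $[0,1]^S$. Define
$$\phi^{(k)}_{i\to C}=\prod_{C'\ni i,\ C'\ne C}g^{(k)}_{C'\to i},\qquad g^{(k+1)}_{C\to i}=\mathcal B_\kappa\big(\phi^{(k)}_{j\to C}:j\in C\setminus i\big).$$

Fix $k$ and put $u_C=\mathcal B_{\kappa+1}(\phi^{(k)}_{j\to C}:j\in C)$. Then $u_C\ge\phi^{(k)}_{i\to C}\,g^{(k+1)}_{C\to i}$ for each $i\in C$. Writing $|C|$ for the number of samples in $C$, we obtain from (B.9)
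$$\frac{\mathbb E\Delta}N\ge\mathbb E\Big[\prod_{C\ni1}g^{(k)}_{C\to1}-\sum_{C\ni1}\big|g^{(k+1)}_{C\to1}-g^{(k)}_{C\to1}\big|-\kappa\sum_{C\ni1}\frac{u_C}{|C|}\Big].\tag{B.10}$$
The bracket is a bounded function of a finite ball, continuous in the initial values. By Lemma B.1 and Lebesgue differentiation, its mean converges to the corresponding mean on $\mathbb T$, where a cell of type $(S,\xi)$ has initial value $Q_\kappa(\lambda_S(\xi))$.

On $\mathbb T$, the message $g^{(k)}$ from a cell to its parent is a martingale in $k$. To see this, toss one coin of bias $\phi^{(0)}$ for each branch of a cell of type $(S,\xi)$. By Poisson thinning and (B.7), the number of heads is Poisson with mean $\lambda_S(\xi)$. Hence $g^{(1)}$ has mean $g^{(0)}$, given the type.

In general, $g^{(k)}$ is a function of the values $g^{(0)}$ at the cells $k$ generations below, and it is affine in each of them. The message $g^{(k+1)}$ is the same function of the values $g^{(1)}$ at those cells. These values are independent given the tree down to those cells, which proves the martingale property.

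We can now evaluate the three terms of (B.10) on $\mathbb T$.

- The product has mean $\int p\prod_SQ_\kappa(\lambda_S)$, by conditional independence given $X$.
- The sum of increments has mean tending to zero as $k\to\infty$, by bounded martingale convergence.
- By the martingale property and (B.7), coins of biases $\phi^{(k)}$ still produce a Poisson number of heads with mean $\lambda_S(\xi)$. So (B.4) gives $c\,\mathbb E[u_{C_S}/|C_S|]=\int Q_{\kappa+1}(\lambda_S)$.

Letting $q\to\infty$ and then $k\to\infty$ yields $\liminf\mathbb E\Delta/q^D\ge\Phi_c(\lambda)=\Psi(c)$. This completes (B.3). ∎

## C. Proof of Theorem 3.2

We follow the strategy of Aronshtam et al. (2013) and Linial & Peled (2016): few samples take part in dependencies, while every dependency must be large. Here the second fact is obtained from spanning trees with many leaves and Finner's inequality.

**Lemma C.1.** *Let $\rho_n$ be the probability that row $n+1$ of $A$ lies in the span of the first $n$ rows. If $\Psi$ is differentiable at $c$, then $\rho_{N-1}$ and $\rho_N$ converge to $\Psi'(c)$.*

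*Proof.* Let $\nu_n$ be the nullity for $n$ samples. Then $\rho_n=\mathbb E\nu_{n+1}-\mathbb E\nu_n$. Since the rows are i.i.d., $\rho_n$ is nondecreasing. Let $c_1<c<c_2$. By Appendix B, every limit point of $\rho_{N-1}$ or $\rho_N$ lies between the slopes of the chords of $\Psi$ over $[c_1,c]$ and $[c,c_2]$. Now let $c_1,c_2\to c$. ∎

Following coding theory, call a nonempty set $Y$ of distinct grid points a *stopping set* if no cell contains exactly one point of $Y$. On distinct inputs, the support of a nonzero vector in $\ker A^\top$ is a stopping set.

**Lemma C.2.** *Let $\mathcal S$ be well spread and $c_0>0$. There is $\delta>0$ such that, with high probability, the first $\lfloor c_0q^D\rfloor$ inputs contain no stopping set of size at most $\delta q^D$.*

*Proof.* A given set of $m$ grid points is contained in the data with probability at most $(K_0q^{D-F})^m$, where $K_0=c_0\|p\|_\infty$. Below, $K_1,K_2,K_3$ are constants independent of $m$ and $q$.

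Given a stopping set $Y$, join its points in each cell along a path. This defines a simple graph $\Gamma$ of maximum degree at most $2r$, in which every point has a neighbor in each of its cells. Components of $\Gamma$ are stopping sets, so we may assume that $\Gamma$ is connected. Let $m=|Y|\le q^D$.

*Case 1: at least $m/2$ vertices have degree at most two.* Call an edge *strong* if its endpoints share two cells. They then agree in at least $D+1$ coordinates. Since $r\ge3$, each vertex of degree at most two lies on a strong edge. A spanning forest of the strong edges therefore has at least $m/4$ edges. Extend it to a spanning tree of $\Gamma$.

Specify $Y$ by a root point, a rooted plane tree, the set of its strong edges, and the position of each child given its parent. There are at most $q^F8^m(r^2q^{F-D})^{m-1}q^{-m/4}$ choices. The expected number of such sets in the data is at most $q^D(K_1q^{-1/4})^m$.

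*Case 2: at least $m/2$ vertices have degree at least three.* Greedily choose at least $m/(2+8r^2)$ of them at pairwise distance at least three. Their stars are disjoint, so they extend to a spanning tree.

A tree has at least as many leaves as vertices of degree at least three. Among these leaves we can therefore choose an independent set $L$ of $\Gamma$ with
$$|L|=k=\lceil\theta m\rceil,\qquad\theta=\frac1{(2+8r^2)(2r+1)}.$$
The set $Y'=Y\setminus L$ is still spanned by a tree, so it has at most $q^F4^m(rq^{F-D})^{m-k-1}$ possibilities. Since $L$ is independent, it lies in the set $W$ of grid points all of whose cells meet $Y'$.

We bound $|W|$ by the inequality of Finner (1992). Under a product probability measure, let each $f_S\ge0$ depend only on the coordinates in $S$, and let each coordinate belong to at most $j$ of the sets. Then $\mathbb E\prod_Sf_S\le\prod_S(\mathbb Ef_S^j)^{1/j}$.

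Take the uniform measure on the grid, and let $f_S$ indicate the $S$-cells that meet $Y'$. Condition 1 allows $j=r-1$, so
$$|W|\le q^F(m/q^D)^{r/(r-1)}=m\,q^{F-D}(m/q^D)^{1/(r-1)}.$$
Given $Y'$, there are at most $(e|W|/k)^k$ choices of $L$. The expected number of such sets $Y$ in the data is thus at most $q^D\big(K_2(m/q^D)^{\theta/(r-1)}\big)^m$.

*Summing over large $m$.* Put $\gamma=\min\{1/(4D),\theta/(r-1)\}$. The two cases together contribute at most
$$q^D\big(K_3(m/q^D)^\gamma\big)^m.$$
Choose $\delta\le1$ with $K_3\delta^\gamma\le1/2$, and an integer $m_0>2D/\gamma$. The sum over $m_0\le m\le\sqrt q$ is $O(q^{D-\gamma m_0/2})$. The sum over $\sqrt q<m\le\delta q^D$ is $O(q^D2^{-\sqrt q})$. Both tend to zero.

*Sizes $m<m_0$.* We use the slicing argument familiar from null designs (Frankl & Pach, 1983). Say that a nonempty set has *strength $j$* if, for each of its points and each set of at most $j$ coordinates, another of its points agrees with that point on those coordinates.

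A set of strength $j$ has at least $2^{j+1}$ points. This is clear for $j=0$. For $j\ge1$, each nonempty slice $\{x_s=\text{const}\}$ has strength $j-1$, and some coordinate gives at least two slices.

By condition 2, $Y$ has strength $d$. Each of its nonempty slices thus has at least $2^d$ points, and each coordinate takes at most $m/2^d$ values. For fixed $m$ there are $O(q^{Fm/2^d})$ such sets. Their expected number in the data is $O(q^{m(F/2^d-(F-D))})$, which tends to zero. ∎

*Proof of Theorem 3.2.* Let $c<c^*$, and let $Z$ count the rows of $A$ that lie in the span of the other rows. Since $\Psi$ vanishes near $c$, Lemma C.1 gives $\mathbb EZ=N\rho_{N-1}=o(q^D)$. So $Z\le\delta q^D$ with high probability.

A dependency among the rows of distinct inputs would have as its support a stopping set of size at most $Z$. Lemma C.2 excludes this. On distinct inputs we thus have $\nu=0$, and (B.1) and (B.2) give part 1.

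The expected number of duplicates is at most $N^2\|p\|_\infty q^{-F}=o(q^D)$. Removing a sample changes the nullity and the overflow by at most one. Part 2 now follows from Theorem 3.1. ∎

## D. Proofs of Propositions 4.1–4.3

**Proof of Proposition 4.1.** The ratio in (2) tends to infinity as $t\to0$. As $t\to\infty$, it tends to $r\kappa$ from below, because $(1-Q_{\kappa+1})/(1-Q_\kappa)\to\infty$. Its minimum is therefore attained at some $t^*>0$. Taking $\lambda\equiv t^*$ in (5) gives $c^*\le c_{r,\kappa}$.

For the other direction we reduce to constants, in the manner of Chatterjee & Diaconis (2013). The arithmetic–geometric mean inequality gives
$$\Phi_c(\lambda)\le\frac1r\sum_S\int\big[c\,p_S\,Q_\kappa(\lambda_S)^r-r\kappa Q_{\kappa+1}(\lambda_S)\big]\,d\xi.$$
The integrand is nonpositive when $c\,p_S\le c_{r,\kappa}$, which proves the lower bound on $c^*$. If every $p_S$ equals $1$, the same inequality bounds $\Psi(c)$ by its supremum over constant $\lambda$. This gives the stated formula. The supremum is a maximum because the objective decreases for $t>c$.

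Conversely, suppose $c^*=c_{r,\kappa}$. Then $\Phi_{c^*}(t^*)=0=\Psi(c^*)$, so the constant $t^*$ is a maximizer. Equation (B.7) reads $t^*=c^*p_S(\xi)Q_\kappa(t^*)^{r-1}$. Each $p_S$ is therefore constant almost everywhere. ∎

**Proof of Proposition 4.2.** Let $\kappa=F-D+1$. Divide the samples into $\kappa$ nearly equal groups, and store each group optimally with buckets of size one. Superposing these assignments uses buckets of size $\kappa$. Theorem 3.1 then gives $\Psi_{\mathrm{AAI}}(c)\le\kappa\,\Psi_{\mathrm{AAA}}(c/\kappa)$, which proves the first claim.

For the example, we show $c^*\asymp\varepsilon^{1/(\kappa+1)}$ for either value of $\kappa$. Let $S_0=\{1,\dots,D\}$. For $S\ne S_0$, the support of $p_S$ has volume at most $\varepsilon$. Set $\lambda_{S_0}\equiv c$. Let every other $\lambda_S$ tend to infinity on that support and vanish elsewhere. This gives
$$\Psi(c)\ge cQ_\kappa(c)-\kappa Q_{\kappa+1}(c)-\kappa r\varepsilon=\mathbb E(\mathrm{Poisson}(c)-\kappa)_+-\kappa r\varepsilon\ge Q_{\kappa+1}(c)-\kappa r\varepsilon.$$
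Hence $c^*=O(\varepsilon^{1/(\kappa+1)})$.

Next let $S_1=\{2,\dots,D+1\}$, so that $p_{S_0}=1$ and $p_{S_1}\le1/\varepsilon$. For any $\lambda$ and $X\sim p$, put $t_j=\lambda_{S_j}(X_{S_j})$. Dropping the other factors and penalties in (4) gives
$$\Phi_c(\lambda)\le\mathbb E\big[cQ_\kappa(t_0)Q_\kappa(t_1)-\kappa Q_{\kappa+1}(t_0)-\varepsilon\kappa Q_{\kappa+1}(t_1)\big].$$
By (B.8) and $Q_\kappa(t)\le t^\kappa$, the first two terms sum to at most
$$(cQ_\kappa(t_1))^{\kappa+1}\le c^{\kappa+1}Q_\kappa(t_1)^2.$$
Since $\inf_{t>0}Q_{\kappa+1}(t)/Q_\kappa(t)^2>0$, the bracket is nonpositive whenever $c^{\kappa+1}$ is at most a small constant times $\varepsilon$. ∎

**Proof of Proposition 4.3.** The final residual is the orthogonal projection of the labels onto $\ker H$. By (3), this projection annihilates the values of functions in $V$. The expected mean squared error is therefore $\mathbb E\dim\ker H/N$, and Theorem 3.1 gives part 1.

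A fresh input is determined exactly when adding it increases $\dim\ker H$. The probability of this event is nondecreasing in the sample size. The proof of Lemma C.1, applied to $\dim\ker H$, shows that it converges to $\Psi'(c)$.

Finally, let $\mathcal S$ be well spread, and take $\delta$ from Lemma C.2 with $c_0=c^*+1$. For $c^*<c<c_0$, Theorem 3.2 gives a dependency among distinct inputs with high probability. Its support has more than $\delta q^D$ points, so $Z>\delta q^D$ with high probability. By Lemma C.1, $\Psi'(c)\ge\delta/c_0$ at every point of differentiability in this interval. Below $c^*$ we have $\Psi'=0$. ∎

## E. Limitations

The asymptotic results keep $F$ and $D$ fixed and require a bounded density. They give no lower bound on the smallest positive eigenvalue, and they do not decide positive definiteness at $c=c^*$.

An ensemble with a single architecture is covered by Theorem 3.1 but not by Theorem 3.2, because its root feature lies on every path.

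For AAI, the results concern the kernel and its gradient flow. A finite ensemble trained long enough to leave the kernel regime may fit labels outside $V$. For AAA this cannot happen, since the model lies in $V$ for all parameter values.
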